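# NON-EXISTENCE OF A STRONGLY ADAPTIVE DENSITY ESTIMATOR: A FOUR-POINT PROOF

Claude

*Autonomous unpublished manuscript*

Low (1992) considered estimating a density $f$ at zero, under squared error loss, when $f(0)\le 1$ and $|f(x)-f(0)|\le M|x|$. He proved that the asymptotic linear minimax risk cannot be attained uniformly over $M_1\le M\le M_2$ if $M_2/M_1>3.1$. We give a short proof that uses four densities and the variance of a binomial distribution. The only numerical fact required is $e^3<24$. The same argument gives an explicit lower bound and extends the theorem to $M_2/M_1\ge 2.55$.

## 1. Adaptive estimation of a density at a point.

We observe an i.i.d. sample $X_1,\dots,X_n$ from a Lebesgue density $f$ on $[-\frac12,\frac12]$. An estimator $\hat f_n$ of $f(0)$ is any measurable function of the sample, and its risk is $E_f(f(0)-\hat f_n)^2$. Write $SY(\alpha,M)$ for the set of densities such that

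$$
f(0)\le\alpha \quad\text{and}\quad |f(x)-f(0)|\le M|x| \ \text{ for all } x. \tag{1.1}
$$

The subclass $W(\alpha,M)$ consists of those members for which the limits

$$
M_R=\lim_{x\downarrow0}\frac{f(x)-f(0)}{|x|},\qquad M_L=\lim_{x\uparrow0}\frac{f(x)-f(0)}{|x|} \tag{1.2}
$$

exist and have a nonzero sum. As in Low's theorem, we take $\alpha=1$.

For known $M$, the smallest maximum risk over $SY(1,M)$ of a linear estimator is asymptotic to $3^{-1/3}M^{2/3}n^{-2/3}$; see Sacks and Ylvisaker (1981) and Donoho and Liu (1991). Low (1992) asked whether this risk can be matched, by estimators of any form, when $M$ is unknown. For $\alpha=1$ his criterion is the following.

DEFINITION. The estimators $\hat f_n$ are *strongly adaptive* on $[M_1,M_2]$ if, for every $M$ in this interval,

$$
\limsup_{n\to\infty}\ n^{2/3}\sup_{f\in SY(1,M)}M^{-2/3}E_f\big(f(0)-\hat f_n\big)^2\le 3^{-1/3}. \tag{1.3}
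$$

Low deduced from Woodroofe (1970) that a weaker criterion, in which $f\in W(1,M)$ is held fixed as $n$ grows, can be met. His main theorem is the negative result that, for $M_2/M_1>3.1$,

$$
\limsup_{n\to\infty}\ n^{2/3}\inf_{\hat f_n}\ \sup_{M_1\le M\le M_2}\ \sup_{f\in W(1,M)}M^{-2/3}E_f\big(f(0)-\hat f_n\big)^2>3^{-1/3}. \tag{1.4}
$$

His proof, the only earlier one known to us, has three stages. The information inequality gives a differential inequality for the bias. A result of Brown and Farrell (1990) converts this to a nonlinear differential equation. Finally, a comparison argument and 3086 steps of a modified Euler scheme show that the equation has no solution on the required interval.

In Section 2 all three stages are replaced by one elementary inequality. At four equally spaced points of an exponential family, the likelihoods form a geometric progression up to constant factors. A suitable prior on these points therefore has a binomial posterior, and the posterior variance can be integrated exactly. No result from the papers cited here is used in the proof.

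Several ingredients have earlier sources. Our densities are an exponential version of Low's, from which we take the triangular perturbation and the dip of order $n^{-1/6}$ that keeps $f(0)$ below one. Finitely supported priors are a classical tool for a bounded normal mean [Casella and Strawderman (1981)]. Brown and Low (1996) obtain lower bounds for adaptation from two points, and Merhav (2024, Section 4.2) bounds mean squared error using three equally spaced points. The mechanism behind the binomial posterior is familiar from the Curie–Weiss model, whose spins become independent given an auxiliary variable with Gaussian noise [see Ellis and Newman (1978)]. A different elementary approach to constants in pointwise estimation, with known smoothness class and continuous priors, is the augmented van Trees inequality of Young (2026).

## 2. Main theorem.

THEOREM. *Let $0<M_1\le M_2<\infty$ and $\rho=\min\{3,M_2/M_1\}$. Then*

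$$
\liminf_{n\to\infty}\ n^{2/3}\inf_{\hat f_n}\ \max_{M\in\{M_2/\rho,\,M_2\}}\ \sup_{f\in W(1,M)}M^{-2/3}E_f\big(f(0)-\hat f_n\big)^2\ \ge\ \frac{3}{e+3\rho^{-2/3}}. \tag{2.1}
$$

*In particular, (1.4) holds whenever $M_2/M_1\ge3$.*

PROOF. Fix $0<m<M_2$ and put $a=(m/n)^{1/3}$ and $u(x)=\max\{0,\,a-\frac23m|x|\}$. For large $n$ the support of $u$ lies in $[-\frac12,\frac12]$, so that $\int u=O(a^2)$ and $\int u^2=a^3/m=1/n$. Define

$$
f_\theta(x)=\exp\big\{n^{-1/6}|x|+\theta u(x)-\psi(\theta)\big\},\qquad |x|\le\tfrac12,\quad |\theta|\le\tfrac32,
$$

where $\psi(\theta)$ is chosen to make $\int f_\theta=1$. Then $f_\theta(x)\to1$ uniformly in $x$ and $\theta$. Hence, uniformly in $\theta$,

$$
\psi'(\theta)=\int uf_\theta=O(a^2),\qquad \psi''(\theta)=\int u^2f_\theta-\psi'(\theta)^2=\frac{1+o(1)}n. \tag{2.2}
$$

We use the four points $\theta=\pm\frac12,\pm\frac32$. For large $n$,

$$
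f_{\pm3/2}\in W(1,M_2),\qquad f_{\pm1/2}\in W(1,M_2/3)\subseteq W(1,M_2/\rho). \tag{2.3}
$$

Indeed, Jensen's inequality gives $\psi(\theta)\ge\frac14n^{-1/6}-\frac32a$, so $\log f_\theta(0)\le3a-\frac14n^{-1/6}<0$. The Lipschitz constant of $f_\theta$ is at most $(n^{-1/6}+\frac23m|\theta|)\max f_\theta$, which is eventually below $\frac23M_2|\theta|$. Both limits in (1.2) equal $f_\theta(0)(n^{-1/6}-\frac23m\theta)$, which is eventually nonzero.

Now let $p,q>0$, and let $B$ be binomial with three trials and success probability $q/(p+q)$. For every real $t$ we have $E(t+\frac32-B)^2\ge\operatorname{Var}B=3pq/(p+q)^2$. After multiplication by $(p+q)^3/(pq)$, this reads

$$
\frac{p^2}{q}\big(t+\tfrac32\big)^2+3p\big(t+\tfrac12\big)^2+3q\big(t-\tfrac12\big)^2+\frac{q^2}{p}\big(t-\tfrac32\big)^2\ \ge\ 3(p+q). \tag{2.4}
$$

Write $p_\theta=\prod_{i=1}^nf_\theta(x_i)$ for the joint density of the sample, and take $p=p_{-1/2}$ and $q=p_{1/2}$. The exponential form of $f_\theta$ gives $p^2/q=A_-p_{-3/2}$ and $q^2/p=A_+p_{3/2}$, where

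$$
\log A_\pm=n\big\{\psi(\pm\tfrac32)-2\psi(\pm\tfrac12)+\psi(\mp\tfrac12)\big\}.
$$

The second difference in braces equals $\psi''$ at an intermediate point, so $A_\pm\to e$ by (2.2). For any statistic $T$, set $R(\theta)=E_{f_\theta}(T-\theta)^2$. Putting $t=T$ in (2.4) and integrating over the sample space, we get

$$
A_-R(-\tfrac32)+3R(-\tfrac12)+3R(\tfrac12)+A_+R(\tfrac32)\ \ge\ 6. \tag{2.5}
$$

Let $C$ denote the left side of (2.1), which we may assume finite. Pass to a subsequence of $n$ and choose estimators $\hat f_n$ whose maximum risks, normalized as in (2.1), tend to $C$. Take $T=(\hat f_n-f_0(0))/a$. By (2.2), $\frac{d}{d\theta}f_\theta(0)=f_\theta(0)(a-\psi'(\theta))=a(1+o(1))$ uniformly in $\theta$. Therefore

$$
T-\theta=\frac{\hat f_n-f_\theta(0)}{a}+o(1),
$$

with a nonrandom remainder. Since $a^{-2}=(n/m)^{2/3}$, the inclusions (2.3) and the triangle inequality in $L^2$ give

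$$
R(\pm\tfrac32)\le\Big(\frac{M_2}{m}\Big)^{2/3}C+o(1),\qquad R(\pm\tfrac12)\le\Big(\frac{M_2}{\rho m}\Big)^{2/3}C+o(1).
$$

Thus (2.5) yields $(2e+6\rho^{-2/3})(M_2/m)^{2/3}C\ge6$. Letting $m\uparrow M_2$ proves (2.1).

If $M_2/M_1\ge3$, the bound in (2.1) is $3/(e+3^{1/3})$. This exceeds $3^{-1/3}$ exactly when $e<2\cdot3^{1/3}$, which is true because $e^3<2.8^3<24$. As $M_2/\rho$ and $M_2$ both lie in $[M_1,M_2]$, (1.4) follows. □

REMARK 1. The bound in (2.1) exceeds $3^{-1/3}$ as soon as $\rho>\{3/(3^{4/3}-e)\}^{3/2}$. In particular, (1.4) holds for $M_2/M_1\ge2.55$, since

$$
e+3(2.55)^{-2/3}<2.7183+1.6078<4.3266<3^{4/3}.
$$

We do not claim that this ratio is the smallest possible. Ranges of $M$ that extend to $0$ or to $\infty$ are covered by restricting to a subinterval.

REMARK 2. Only two values of $M$ occur in (2.1), and neither depends on $n$. If (1.3) held at each of them, the left side of (2.1) would be at most $3^{-1/3}$. Hence no sequence of estimators is strongly adaptive on $[M_1,M_2]$ when $M_2/M_1\ge2.55$, even though (1.3) requires no uniformity in $M$.

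## REFERENCES

BROWN, L. D. and FARRELL, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

ELLIS, R. S. and NEWMAN, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* **44** 117–139.

LOW, M. G. (1992). Non-existence of an adaptive estimator for the value of an unknown probability density. *Ann. Statist.* **20** 598–602.

MERHAV, N. (2024). Two new families of local asymptotically minimax lower bounds in parameter estimation. arXiv:2409.12491.

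SACKS, J. and YLVISAKER, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

WOODROOFE, M. (1970). On choosing a delta sequence. *Ann. Math. Statist.* **41** 1665–1671.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
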